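# Best constants in a tail bound for sums with infinite variance, and the critical moment order 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known tail bound for sums of independent centered random variables adds a Bernstein term for the small values to a moment term of order δ for the large ones. For every δ ∈ [1, 2], we prove that it holds with Bernstein's original exponent and, at the same time, with constant 1 before the moment term. These constants are optimal. For δ ∈ (1, 2], the Bernstein term can be replaced by a constant multiple of Bennett's bound if and only if δ ≤ 3/2.

## 1 Introduction

Consider independent centered random variables $Y_1,\dots,Y_n$ with sum $S$. For $y>0$ and $\delta\in[1,2]$, put
$$V=\sum_{i=1}^nE\big(Y_i^21_{\{|Y_i|<y\}}\big),\qquad A_\delta=\sum_{i=1}^nE\big(|Y_i|^\delta1_{\{|Y_i|\ge y\}}\big).$$
The main result of the note [1], its Bound 2, states that for $\delta<2$ and $t>0$,
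$$P(S\ge t)\le\exp\Big(-\frac{t^2}{8(V+ty/3)}\Big)+4^\delta(2-n^{-1})t^{-\delta}A_\delta.\tag{1}$$

The proof of (1) gives half of $t$ to the small values and half to the large ones. Using the shares $\vartheta t$ and $(1-\vartheta)t$ turns 8 into $2/\vartheta^2$. However, the second term then carries a factor $(1-\vartheta)^{-\delta}$, even with Pinelis's improved von Bahr–Esseen constants [9]. The Fuk–Nagaev inequalities [4, 8] and their refinement in [2] keep a sharp exponential term, but they charge every value above $y$ in full, however small it is compared with $t$. The bounds of [7, 10] with sharp Gaussian constants require moments of order above 2.

We show that no trade-off is needed: the two constants in (1) can be lowered simultaneously to 2 and 1, and no further. We know of no earlier bound of this form. We also find that a further passage to Bennett's exponent is obstructed by an example with two summands, exactly when $\delta>3/2$.

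Section 2 contains the theorems and their proofs. Section 3 returns to the Pareto example of [1].

## 2 Results

We call an inequality *universal* if it holds for all $n$, all independent centered $Y_1,\dots,Y_n$ and all $t,y>0$. Set $\psi(x)=\min(x^2,|x|)$ and $h(x)=(1+x)\log(1+x)-x$.

**Theorem 1.** *The following inequality is universal:*
$$P(S\ge t)\le\exp\Big(-\frac{t^2}{2(V+ty/3)}\Big)+\sum_{i=1}^nE\big(\psi(Y_i/t)1_{\{|Y_i|\ge y\}}\big).$$
*The last sum is at most $t^{-\delta}A_\delta$ for every $\delta\in[1,2]$.*

**Theorem 2.** *Let $\delta\in[1,2]$ and $a,b,C,K>0$. If*
$$P(S\ge t)\le K\exp\Big(-\frac{t^2}{aV+bty}\Big)+Ct^{-\delta}A_\delta$$
*is universal, then $C\ge1$ and $a\ge2$. If moreover $a=2$, then $b\ge2/3$.*

**Theorem 3.** *Let $\delta\in(1,2]$. There is a finite $K=K(\delta)$ for which*
$$P(S\ge t)\le K\exp\Big(-\frac V{y^2}h\Big(\frac{ty}V\Big)\Big)+t^{-\delta}A_\delta$$
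*is universal if and only if $\delta\le3/2$. The exponential is read as $0$ when $V=0$.*

The upper bounds use two-point decompositions, Cantelli's inequality, a computation of Kearns and Saul [5], and the following result. It was conjectured by Feige [3] and proved in Ling's recent preprint [6, Corollary 1.3].

**Lemma 1 (Feige's inequality).** *If $X_1,\dots,X_n$ are independent and nonnegative with $E(X_i)\le1$, then for $x>0$,*
$$P\Big(\sum_i(X_i-E(X_i))\ge x\Big)\le\max\Big(\frac1{1+x},\,1-\frac1e\Big).$$

### Proof of Theorem 1

By scaling, take $t=1$, and write $A=\sum_iE(\psi(Y_i)1_{\{|Y_i|\ge y\}})$. The last assertion of the theorem follows from $\psi(x)\le|x|^\delta$.

It is classical that every centered law is a mixture of centered laws on at most two points. For such a law, let $m\le M$ be the moduli of its values and $w$ the mean of its positive part. The two values contribute $wm$ and $wM$ to the second moment. We call the law *light* if $M<y$ and *heavy* otherwise.

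**Lemma 2.** *Let $R$ be a sum of independent centered two-point variables $X_i$, and let $\eta>0$.*

1. *If $g$ is $L$-Lipschitz with values in an interval of length $\eta$, then $E(Rg(R))\le\sum_iw_i\min(L(m_i+M_i),\eta)$.*
2. *$E(R\min(R^+,\eta))\le\sum_iw_i\min(M_i,\eta)$.*

*Proof.* If $X_i$ takes the values $-a$ and $b$, then
$$E(X_ig(R))=w_iE\big(g(R-X_i+b)-g(R-X_i-a)\big).$$
This gives part 1.

For part 2, scale to $\eta=1$ and set $f(x)=x\min(x^+,1)$. Write $R=R_1+R_2$, where $R_2$ collects the terms with $M_i>1$. Since $f$ is nondecreasing and $E(R_2^+)\le\sum_{M_i>1}w_i$, it suffices to show
$$Ef(d+R_1)\le d+\sum_{M_i\le1}w_iM_i\qquad(d\ge0).$$
Spread the value of modulus $m_i$ onto $0$ and the point of modulus $M_i$ with the same sign, preserving the mean. This dominates $X_i$ in convex order by a symmetric variable of variance $2w_iM_i$. So we only need a convex $k\ge f$ with
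$$k(d+x)+k(d-x)\le2d+x^2\qquad(x\ge0).$$
For $d\ge1/4$, take $k(x)=x^+$. For $d<1/4$, take $k(x)=(x^+)^2$ up to $1$ and $2x-1$ beyond. The left side is then $2d^2+2x^2$, $(d+x)^2$ and $2d+2x-1$ on $[0,d]$, $[d,1-d]$ and $[1-d,\infty)$ respectively. Each is at most $2d+x^2$. ∎

**Reduction of the parameters.** For $a\ge0$, the function $g(x)=(1+a)^{-2}\min((x+2a)^+,1+2a)$ takes values in $[0,1]$ and satisfies $a^2(1+a)^{-2}+xg(x)\ge1_{\{x\ge1\}}$. Lemma 2(1) and mixing give
$$P(S\ge1)\le\frac{a^2}{(1+a)^2}+\sum_iE\min\Big(\frac{Y_i^2}{(1+a)^2},|Y_i|\Big).\tag{2}$$
With $a=V$, this yields $P(S\ge1)\le V/(1+V)+A$.

Set $\ell=1/(2(V+y/3))$. We may now assume $V/(1+V)>e^{-\ell}$. Then
$$1>\varphi(\ell)+2y\ell/3,\qquad\text{where }\varphi(\ell)=2\ell/(e^\ell-1).$$
The function $\varphi$ is decreasing and convex, and $\varphi(5/4)>1$, so $\ell>5/4$. Its tangent at $3$ gives $\varphi(\ell)\ge0.9925-0.2261\ell$, so $y<0.35$.

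Put $\kappa=2\ell^2$ and $\lambda=\ell+\kappa V=2\ell(1-\ell y/3)$. Then $\lambda>\ell(1+\varphi(\ell))>2$, because $\varphi(2)>0.6$.

Write $v_i=E(Y_i^21_{\{|Y_i|<y\}})$. Since $e^{-\lambda+\kappa V}=e^{-\ell}$, it is enough to prove
$$P(S\ge1)\le e^{-\lambda}\prod_i(1+\kappa v_i)+A.\tag{3}$$
We freeze $y,\ell,\kappa,\lambda$ and prove (3) for arbitrary centered laws. Both sides are affine in each law, so we may assume that all laws are two-point. Write $S=W+R$, where $W$ sums the light variables and $R$ the heavy ones. If $W=0$, Lemma 2(2) gives (3), so assume $W\ne0$.

**Upper bound for the light part.** Let $\xi(x)=x-x^2/6$. On $(0,3]$ we have
$$e^{\xi}-1-\xi\le\frac{\xi^2}{2(1-\xi/3)}\le\frac{x^2}2.$$
Moreover, $\log(1+x^2/2)/\xi(x)^2$ is increasing there. Indeed, since $\log(1+k)\le k/\sqrt{1+k}$, its logarithmic derivative is positive as soon as
$$(1-x/6)^2-(1+x^2/2)(1-x/3)^2=\tfrac x{36}(12-21x+12x^2-2x^3)$$
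is positive. The cubic has minimum $2-\sqrt2$ on $[0,3]$.

Take $x=2\ell y\le3$, so that $\xi(x)=\lambda y$. For $|s|\le\lambda$, choose $x'\in[0,x]$ with $\xi(x')=|s|y$. For a light variable, with $\nu=v_i/y^2\le1$,
$$Ee^{sY_i}\le1+\nu x'^2/2\le(1+\nu x^2/2)^{s^2/\lambda^2}=(1+\kappa v_i)^{s^2/\lambda^2}.$$
The second inequality holds at $\nu=1$ by the monotonicity above, and then on $[0,1]$ by concavity. Hence
$$Ee^{sW}\le e^{s^2/(2u)}\quad(|s|\le\lambda),\qquad\text{where }\frac{\lambda^2}{2u}=\sum_{\text{light}}\log(1+\kappa v_i).\tag{4}$$
In particular, $E(W^2)\le1/u$. Set
$$\mu=\min(\lambda,u),\qquad Z=e^{-\mu+\mu^2/(2u)},\qquad\beta=\mu Z,\qquad\theta=\min(1,\mu^2Z/2).$$
Then $Z\le e^{-\mu/2}$, $\beta<1$, $\theta\le\kappa Z$ and $Z\le e^{-\lambda}\prod_{\text{light}}(1+\kappa v_i)$. The next lemma is proved below.

**Lemma 3.** *Let $g(r)=\min\big(1,(\beta+r^+-\theta r^-)^+\big)$. For all real $r$,*
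$$P(W\ge1-r)\le Z+rg(r).$$

**Upper bound for the heavy part.** We have $g=\beta+(1-\theta)g_1+\theta g_2$, where $g_1(r)=\min(r^+,1-\beta)$ and $g_2$ is the projection onto $[-\beta/\theta,1-\beta]$. The lengths $\eta_1,\eta_2$ of their ranges satisfy $(1-\theta)\eta_1+\theta\eta_2=1$. Apply Lemma 2(2) to $g_1$ and Lemma 2(1) to $g_2$. Using $\min(m+M,\eta_2)\le\min(m,\eta_2)+\min(M,\eta_2)$, we get
$$E(Rg(R))\le\sum_{\text{heavy}}w_i\big(\min(M_i,1)+\min(\theta m_i,1)\big)\le A+\theta\sum_{\text{heavy}}v_i.$$
Conditioning on $R$ and applying Lemma 3 gives
$$P(S\ge1)\le Z\Big(1+\kappa\sum_{\text{heavy}}v_i\Big)+A.$$
This implies (3). ∎

### Proof of Lemma 3

Put $c=1-r$ and $q=P(W\ge c)$. We may assume $c>0$ and $q>0$. Define
$$I(c)=\max_{0\le s\le\mu}\Big(sc-\frac{s^2}{2u}\Big),\qquad\Gamma(q)=\frac{(1-q)^2}{1-2q}\log\frac{1-q}q,\qquad\Gamma(1/2)=\frac12.$$
Chernoff's inequality gives $q\le e^{-I(c)}$.

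**Step 1: a refinement of Chernoff's inequality.** We claim that
$$I(c)\le\Gamma(q)\quad\text{if }q\le1/2,\ \text{ or if }q\le1-1/e\text{ and }c\ge1/5.\tag{5}$$
For $q=1/2$, this follows from Cantelli's inequality and $I(c)\le uc^2/2$. Otherwise, set
$$\Lambda(x)=\log\big(qe^x+(1-q)e^{-xq/(1-q)}\big).$$
This function is convex with minimum at $0$. Jensen's inequality on $\{W\ge c\}$ and on its complement, together with (4), gives $\Lambda(sc)\le s^2/(2u)$ for $|s|\le\lambda$. At the Kearns–Saul point $x_*=2(1-q)\log((1-q)/q)$, we have $\Lambda(x_*)=x_*^2/(4\Gamma(q))$.

If $|x_*|\le\lambda c$, the choice $s=x_*/c$ gives $uc^2/2\le\Gamma(q)$, hence (5). This covers the case $q>1/2$, where $|x_*|<2/5\le\lambda c$. If $x_*>\lambda c$, then $\Lambda'\le1$ gives $I(c)\le x_*-\Lambda(x_*)\le\Gamma(q)$.

**Step 2: two estimates of $\Gamma$.** First,
$$e^{\Gamma(q)}\le1/q-1/2\qquad(q\le0.24).\tag{6}$$
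Indeed, the logarithmic mean dominates the geometric mean, so
$$\Gamma(q)-\log\frac{1-q}q\le q\sqrt{\frac q{1-q}}\le\frac q{2-q}\le\log\frac{1-q/2}{1-q}.$$
Second,
$$2\Gamma(q)\le(3-\sqrt{8q})^2\qquad(1/8\le q\le1-1/e).\tag{7}$$
With $\tau=\sqrt{2q}\in[1/2,9/8]$, this says that
$$H(\tau)=\frac{2(1-\tau^2)(3-2\tau)^2}{(2-\tau^2)^2}-\log\frac{2-\tau^2}{\tau^2}$$
has the sign of $1-\tau$. We compute
$$H'(\tau)=\frac{8(1-\tau)^2(2-2\tau-4\tau^2+3\tau^3)}{\tau(2-\tau^2)^3}.$$
The cubic is convex on $[1/2,9/8]$, positive at $1/2$, and negative at $1$ and $9/8$. So $H$ increases and then decreases. Since $H(1/2)=96/49-\log7>0$ and $H(1)=0$, (7) follows.

**Step 3: the case $r\le0$.** Put $d=-\mu r$ and $G=Ze^{-d}$. Then $q\le e^{-I(c)}\le G\le Z$, so it suffices to show $q\le Z(1-d)+\theta r^2$. This is immediate if $\theta=\mu^2Z/2$.

Otherwise $\theta=1$ and $2<\mu^2Z\le4Z\log^2Z\le16/e^2$. Hence $0.05<Z<0.24$ and $r^2\ge0.46Zd^2$. For $d\ge0.3$, we have $e^{-d}\le1-d+0.46d^2$, which is enough. For $d\le0.3$, (5) and (6) give
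$$q\le G-\frac{G^2}{2+G}\le Z(1-d+d^2/2)-0.01Z\le Z(1-d+0.46d^2).$$

**Step 4: reductions for $0<r<1$.** If $q>1-1/e$, Lemma 1 applied to the light variables $1+Y_i/y$ gives $c\le y(1-q)/q$. Since $y<0.35<q/(1+\sqrt q)$, it follows that $q\le r^2\le rg(r)$. We may therefore assume $r^2<q\le1-1/e$. Then $c>1/5$, so (5) applies.

Suppose that $c<\beta$, so that $g(r)=1$, and that the lemma fails. Then
$$q>1-c+Z>1-(\mu-1)Z\ge1-2e^{-3/2}>0.55.$$
Cantelli's inequality gives $uc^2<9/11$, so $Z>c/u>11c^3/9$. Thus $q>1-c+11c^3/9>0.65$, a contradiction. It remains to prove
$$q\le r^2+Z(1+\mu r).\tag{8}$$

Suppose $I(c)\le z^2/2$ with $z>0$, and put $U=z^2/c^2$. If $\mu\ge Uc$, the choice $s=Uc$ in $I(c)$ shows that $\mu\le u\le U$. If $\mu<Uc$, the choice $s=\mu$ shows that
$$Z(1+\mu r)\ge e^{-Uc^2/2-\mu r}(1+\mu r)\ge e^{-Uc^2/2-Ucr}(1+Ucr).$$
In both cases, with $j=U-\max(\mu,Uc)\in[0,U]$,
$$Z(1+\mu r)\ge e^{-U/2}e^{j^2/(2U)}\big(1+(U-j)r\big).$$
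The product of the last two factors is at least $1+Ur-jr+j^2/(2U)$. Therefore
$$Z(1+\mu r)\ge e^{-U/2}(1+Ur-Ur^2/2).\tag{9}$$
That product is also at least $c+re^{j^2/(2U)}(U+1-j)$. For $U\ge1$, this is minimal over $[0,U]$ at $j=1$. Therefore
$$Z(1+\mu r)\ge e^{-U/2}\big(1+(U-1/2)r\big)\qquad(U\ge1).\tag{10}$$

**Step 5: proof of (8) for $q\le1/8$.** Let $p=\log(1/q-1/2)>2$. By (5) and (6), we may take $z^2=2p$. Put $d=p/c^2-p$ and $\gamma(d)=1-(1+d)e^{-d}$. By (9), it suffices to show
$$\gamma(d)-e^pr^2\le\frac1{2e^p+1}.\tag{11}$$
Differentiation in $r$ at fixed $p$ shows that the left side equals
$$e^p\int_0^r2\rho\Big(\chi_p\Big(\frac1{1-\rho}\Big)-1\Big)d\rho,\qquad\chi_p(x)=p^2(1+x)x^4e^{-px^2}.$$
If $p\ge2.7$, then $\chi_p$ decreases on $[1,\infty)$ and $\chi_p(1)<1$, so (11) holds.

Let $2\le p\le2.7$. At fixed $d$, we have $r=1-(1+d/p)^{-1/2}$, and both $pr$ and $e^p/p^2$ increase with $p$. So the left side of (11) is largest at $p=2$.

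The function $\log\chi_2$ is concave. It has slope $1/2$ at $1$ and second derivative at most $-6.5$ on $[1,5/4]$. Hence $\chi_2\le8e^{-2+1/52}<1.104$ on that interval. Also $\chi_2(5/4)<1<\chi_2(1)$, so $\chi_2<1$ beyond $5/4$. The left side of (11) is thus at most
$$0.104\,e^2/25<0.031<1/(2e^{2.7}+1).$$

**Step 6: proof of (8) for $q\ge1/8$.** By (5) and (7), we may take $z=3-\sqrt{8q}\in[3/4,2]$.

Suppose $U\le4$. Put $\omega=\sqrt U\in[3/4,2]$ and $F(\omega)=e^{-\omega^2/2}-(3-\omega)^2/8$. By (9), the right side of (8) minus $q$ is at least
$$F(\omega)-\omega F'(\omega)r+\big(1-U/8-Ue^{-U/2}/2\big)r^2.$$
The last coefficient is at least $1/2-1/e$. The function $4\omega e^{-\omega^2/2}/(3-\omega)$ is log-concave on $[3/4,2]$ and exceeds $1$ at both ends. So $F'<0$ and $F\ge F(2)>0$ there, and (8) follows.

Suppose $U\ge4$. By (10), we need $J\ge0$, where
$$J(U,z)=r^2+e^{-U/2}\big(1+(U-1/2)r\big)-\frac{(3-z)^2}8,\qquad r=1-\frac z{\sqrt U}.$$
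For $U\ge14$, this follows from $r\ge(3-z)/\sqrt8$.

For fixed $U$, $J$ is a polynomial of degree at most 2 in $z$. At the integers $U$ below, its minimum over $[3/4,2]$ lies at the vertex for $U=4$, at $z=2$ for $5\le U\le8$, and at $z=3/4$ for $U\ge9$.

| $U$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $1000\min_zJ\ge$ | 9 | 7 | 8 | 12 | 19 | 11 | 4 | 3 | 5 | 10 | 17 |

To interpolate, we compute, with $c=z/\sqrt U\in[0,1]$,
$$\partial_U^2J=\frac{c(4c-3)}{2U^2}+e^{-U/2}\Big[(1-c)\frac{2U-7}8-c\Big(\frac14-\frac1{2U}-\frac3{8U^2}\Big)\Big].$$
This is convex in $c$, so it is at most $\max\big(e^{-U/2}(2U-7)/8,\,1/(2U^2)\big)$. That is at most $0.032$ for $U\ge4$ and at most $0.016$ for $U\ge9$. Between consecutive integers, $J$ therefore falls below its chord by at most $0.004$ on $[4,9]$ and $0.002$ on $[9,14]$. The table gives $J>0$. ∎

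### Proof of Theorem 2

Take $n=t=1$ and $y=2\varepsilon$. Let $Y_1$ equal $1$ with probability $\varepsilon$ and $-\varepsilon/(1-\varepsilon)$ otherwise. As $\varepsilon\to0$, we have $P(S\ge1)=A_\delta=\varepsilon$, while the exponential term is $o(\varepsilon)$. Hence $C\ge1$.

Next take centered Bernoulli variables with parameter $v/n$, with $y=1$ and $t=xv$. Then $A_\delta=0$. Letting $n\to\infty$ shows that a Poisson variable $\Pi$ with mean $v$ satisfies
$$P(\Pi-v>xv)\le K\exp\big(-vx^2/(a+bx)\big).$$
As $v\to\infty$, Cramér's theorem gives $x^2/(a+bx)\le h(x)=x^2/2-x^3/6+O(x^4)$. Letting $x\to0$ proves the claims on $a$ and $b$. ∎

### Proof of Theorem 3

Take $t=1$. From now on, write $A=A_\delta$, $\ell=(V/y^2)h(y/V)$ and $B=e^{-\ell}$.

**The example for $\delta>3/2$.** Fix $1/\delta<z<y<2/3$, and put $c=\varepsilon^2$. Let $Y_1$ be the centered two-point variable equal to $1-c$ with probability $\varepsilon$. Let $Y_2$ be centered with values $c$ and $-z$. As $\varepsilon\to0$,
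$$P(S\ge1)-A=\frac\varepsilon{1+c/z}-\varepsilon(1-c)^\delta\sim(\delta-1/z)\,\varepsilon^3.$$
On the other hand, $V\sim(1+z)\varepsilon^2$, so $B\le(eV/y)^{1/y}=O(\varepsilon^{2/y})=o(\varepsilon^3)$. No finite $K$ works.

**Reductions for $1<\delta\le3/2$.** It suffices to prove $P(S\ge1)\le A+CB$ when $A\le1$ and $\ell$ is large. Here $C$ denotes constants depending only on $\delta$, and $o(1)$ is uniform as $\ell\to\infty$. Since $h(x)\le x^2/2$, we have $V\le1/(2\ell)=o(1)$.

Inequality (2) with $a=(\delta-1)A/2$ gives
$$P(S\ge1)\le a^2+V+(1+a)^{-2(\delta-1)}A\le A+V-(\delta-1)^2A^2/4.\tag{12}$$
So we may assume $V>0$ and $A\le C\sqrt V$.

The function $h(x)/x^2$ decreases, and $h(x)\le x\log(1+x)$. Hence $B\ge(V/(V+y_1))^{1/y_1}$ for $0<y_1\le y$. In particular,
$$B\ge V/2\ \text{ if }y\ge1,\qquad B\ge V^{3/2}\ \text{ if }y\ge\tfrac23,\qquad B\ge V^2\ \text{ if }y\ge\tfrac12.\tag{13}$$
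By (12), we may assume $y<1$.

Set $b=\max(y,0.9)$, and let $N$ count the indices with $Y_i\ge b$. Write $A=A'+A''$, where $A'=\sum_iE(Y_i^\delta1_{\{Y_i\ge b\}})$, and put $d=4A''$. Note that $E(N)\le2A\le C\sqrt V\le1/2$.

**Upper bound on $\{N\ge1\}$.** Fix $i$ and condition on $Y_j<b$ for all $j\ne i$. Put $y'=\max(y,1/2)$ and $X_j=Y_j1_{\{Y_j>-y'\}}\ge Y_j$. Under the conditioning, the $X_j$ with $j\ne i$ are independent, and
$$\sum_{j\ne i}(EX_j)^+\le d,\qquad\sum_{j\ne i}E(X_j^2)\le2(V+A'').$$
For $0<c\le0.1$, let $q$ be the conditional probability that $\sum_{j\ne i}X_j\ge c$. Put $\Delta=q-1+3c/2$, and suppose $\Delta>0$, so that $q>0.85$.

If $c>d$, Cantelli's inequality gives $(c-d)^2\le4(V+A'')c$. In all cases, therefore, $c\le C(V+A'')$. Lemma 1 applied to $(X_j+y')/(y'+d)$ gives
$$q\le\frac{y'+d}{y'+c}\le\frac{y'}{y'+c}+2d,$$
which is trivially true also when $c\le d$. Consequently:

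- $\Delta\le3c/2\le C(V+A'')$ in all cases;
- $\Delta\le9c^2/4+2d\le C(V^2+A'')$ if $y\le2/3$;
- $\Delta\le2d$ if $y\le1/2$.

Let $\bar\Delta$ be the supremum of $\Delta^+$ over $i$ and $c$. By (13), $E(N)\bar\Delta\le CB+o(1)A''$.

Since $\delta\le3/2$, we have $1-3c/2\le(1-c)^\delta$. Thus, given that $Y_i=x$ is the only value at least $b$, the event $S\ge1$ has probability at most $x^\delta+\bar\Delta$. On $\{N\ge2\}$, we have $\sum_iY_i^\delta1_{\{Y_i\ge b\}}\ge1$. Adding these contributions gives
$$P(S\ge1,N\ge1)\le A'+CB+o(1)A''.\tag{14}$$

**Upper bound on $\{N=0\}$.** We show that
$$P(S\ge1,N=0)\le e^2B+o(1)A''.\tag{15}$$
We use Bennett's computation in the following form. If $T$ is a sum of independent variables bounded above by $y$, with total second moment at most $V$, then
$$\inf_{s\ge0}e^{-sc}Ee^{s(T-ET)}\le e^{-(V/y^2)h(cy/V)}\le e^{-c^2\ell}\qquad(0\le c\le1).\tag{16}$$

Suppose $y>0.9$. On $\{N=0\}$, we have $S\le T=\sum_iY_i1_{\{|Y_i|<y\}}$, and $ET\le d$. By (16), $P(T\ge1)\le e^{-(1-d)^2\ell}$. This is at most $e^2B$ if $d\le1/\ell$, and at most $\ell e^{-\ell/2}d$ otherwise. So (15) holds.

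Suppose $y\le0.9$. Generate each $Y_i$ by first drawing a two-point law and then a value from it. Let $W_i=Y_i$ if that law is light. Let $R_i=Y_i$ if it is heavy with upper value below $0.9$. Otherwise these variables are $0$.

The $W_i$ and $R_i$ are centered, $W_iR_i=0$, and $\sum_iE\psi(R_i)\le2A''$. On $\{N=0\}$, the omitted terms are negative, so $S\le W+R$, where $W=\sum_iW_i$ and $R=\sum_iR_i$. The event $W+R\ge1$ is covered by the following three events.

- *$W\ge1-1/\ell$.* By (16), its probability is at most $e^2B$.
- *$W\ge0.01$ and $R\ge1/\ell$.* Tilt the measure by $e^{sW}/Ee^{sW}$. This preserves independence and multiplies the law of $R_i$ away from $0$ by $1/Ee^{sW_i}\le1$. So the $R_i$ remain centered, and (2) with $a=0$ bounds the tilted probability of $R\ge1/\ell$ by $2\ell^2A''$. By (16), the event has probability at most $2\ell^2e^{-\ell/10^4}A''$.
- *$R\ge0.99$.* Replacing $R_i$ by $R_i1_{\{R_i>-1\}}$ gives $Ee^{sR}\le\exp(4A''e^{0.9s})$ for $s\ge0$. With $e^{0.9s}=1/A''$, the probability is at most $e^4(A'')^{1.1}$. If $A''=0$, then $R=0$.

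This proves (15). For large $\ell$, (14) and (15) give $P(S\ge1)\le A'+A''+CB$. ∎

**Remark.** Theorem 3 does not treat $\delta=1$, and we do not know whether $K=1$ is possible for $\delta\le3/2$.

## 3 Application

### 3.1 Design of the study

As in [1], let the $Y_i$ have the symmetric Pareto density $(\alpha/2)|x|^{-\alpha-1}$ on $|x|\ge1$, with $1<\alpha<2$. Put $p=nt^{-\alpha}$ and $L=\log(1/p)$, and let $p\to0$. Lévy's inequality gives $P(S\ge t)\ge(1/4+o(1))p$.

With $y=t/L$, the exponential term in Theorem 1 is $o(p)$. Hence
$$P(S\ge t)\le\Big(\frac\alpha{(2-\alpha)(\alpha-1)}+o(1)\Big)p.$$
This is the correct order, which the classical Fuk–Nagaev bounds also reach.

Bound (1) misses that order for every choice of $y$ and $\delta\in[1,\alpha)$. If $y\ge t/L$, its first term is at least $p^{3/8}$. If $y\le t/L$, its second term is at least $4pL^{\alpha-\delta}/(\alpha-\delta)\ge4e\,p\log L$.

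### 3.2 Numerical results

Take $\alpha=2-10^{-10}$ and $n=5000$, as in [1], with $t=1000$. Theorem 1 with $y=100$ gives $P(S\ge t)\le0.035$. Bound (1) exceeds $0.3$ for all $y$ and $\delta$: its first term does so when $y\ge250$, and its second term when $y\le250$.
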